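\documentclass[11pt]{article}
\usepackage[margin=1.25in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{algorithm,algorithmic}
\usepackage[hidelinks]{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cE}{\mathcal E}
\newcommand{\cD}{\mathcal D}
\newcommand{\G}{\mathcal G}
\newcommand{\eps}{\varepsilon}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\Tr}{\operatorname{Tr}}

\title{Sharp Bounds on Query Motion in\\ Smooth Stochastic Convex Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Recursive gradient estimators are accurate when successive queries are close. The analysis of {\it VR-Adam-SHANG} exploits this through a bound $cR/k$ on the $k$th query displacement, where $R$ is the diameter of a ball or box containing a minimizer. We determine how little the queries of any method can move. To reach accuracy $\eps$ on $L$-smooth convex problems in every dimension, the least total motion is $R\sqrt{\frac18\ln(LR^2/\eps)}+O(R)$ for the Euclidean ball and $(1+o(1))R\ln(LR^2/\eps)$ for the box in the maximum norm. The lower bounds hold for randomized methods with arbitrarily many exact queries. They are attained almost surely with stochastic gradients and an optimal order of queries. Under the speed limit $cR/k$, the two geometries behave differently. For the box, the optimal exact-gradient rate is $K^{-\min\{c,2\}+o(1)}$, so acceleration is possible exactly when $c\ge2$. For the ball, every $c>0$ permits acceleration, and the optimal constant in the rate is $\exp(1/(8c^2)+O(1/c))$ as $c\to0$.
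\end{abstract}

\section{Introduction}
We consider the problem
\begin{equation}\label{eq:problem}
\min_{x\in\R^d}f(x),\qquad f(x):=\E_\xi[f(x,\xi)],
\end{equation}
where $f$ is convex and smooth. The usual cost of a first-order method is its number of queries. For smoothness $L$, noise level $\sigma$, diameter $R$, and accuracy $\eps$, the optimal number has order
\begin{equation}\label{eq:queries}
\sqrt{LR^2/\eps}+\sigma^2R^2/\eps^2
\end{equation}
\cite{NY,Lan}. Recursive variance reduction consumes a second resource, the distance between successive queries. Yu, Chen, and Feng \cite{YCF} call it \emph{query motion}. Their analysis of {\it VR-Adam-SHANG} with polynomial steps rests on the pathwise speed limit
\begin{equation}\label{eq:speed}
|x_{k+1}-x_k|\le cR/k,\qquad k\ge1,
\end{equation}
with $c=10$. Their scalar version works on a ball and satisfies \eqref{eq:speed} in the Euclidean norm. Their diagonal version works on a box and satisfies it coordinatewise. This paper asks how much of that motion is necessary. How far, and how fast, must the queries of a convex optimization method move?

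\paragraph{Query motion and variance reduction.}
Write $Z(x,\xi)=\nabla f(x,\xi)-\nabla f(x)$, and suppose that
\begin{equation}\label{eq:mss}
\E\|Z(x,\xi)-Z(y,\xi)\|^2\le L_\delta^2\|x-y\|^2 .
\end{equation}
Along a path satisfying \eqref{eq:speed} in the Euclidean norm, the STORM estimator \cite{CO} with memory weight $k/(k+1)$ has mean-square error at most $(\sigma+cL_\delta R)^2/K$ at step $K$. This follows by summing \cite[Lemma~1]{YCF}. The same mechanism underlies $\mu^2$-ExtraSGD \cite{DL}. Limits on the step length also arise in Frank--Wolfe methods \cite{Jaggi}, in anytime averaging \cite{Cut}, and in normalized descent with weight decay \cite{XL}. Averaging weights of order $1/k$ give total motion $O(R\ln K)$.

\paragraph{Path lengths of particular methods.}
The length of steepest-descent curves has been studied since Manselli and Pucci \cite{MP}. Gupta, Balakrishnan, and Ramdas \cite{GBR} bound the path lengths of gradient descent and gradient flow. For quadratics, they show that the worst case grows as the square root of the logarithm of the condition number. Ryu \cite{Ryu} shows that the critically damped Nesterov flow can have infinite length. With stronger damping and exact gradients, Chambolle and Dossal \cite{CD} prove that $\sum_kk\|x_{k+1}-x_k\|^2$ is bounded, which gives motion $O(R\sqrt{\ln K})$. The lower bounds in this line of work concern specific dynamics.

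\paragraph{Movement costs and oracle bounds.}
In nested convex body chasing, a player is shown a decreasing sequence of sets and must enter each one. Faces of a cube force competitive ratios $\sqrt d$ in the Euclidean norm and $d$ in the maximum norm \cite{FL,BKLLS}. With one face per accuracy scale, this suggests the orders in \eqref{eq:main} below, but not their constants. Movement budgets have also been studied for adversarial online losses \cite{WWYZ}. Oracle lower bounds for a fixed objective \cite{NY,GN,WS}, including those for ball oracles \cite{Ball}, count queries and allow arbitrary jumps between them. To our knowledge, the minimax motion for \eqref{eq:problem} has not been determined.

\paragraph{Contributions and scope.}
Let $\chi=\ln(LR^2/\eps)\ge1$, and let $S^\star(\eps)$ be the least total motion that guarantees expected objective gap $\eps$ in every dimension.
\begin{enumerate}
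\item We prove
\begin{equation}\label{eq:main}
S^\star(\eps)=
\begin{cases}
R\sqrt{\chi/8}+O(R)&\text{for the ball},\\
R\chi+O(R\ln(1+\chi))&\text{for the box}.
\end{cases}
\end{equation}
The lower bounds allow randomization and arbitrarily many exact queries. They use a potential whose logarithm decreases in proportion to motion and is almost unaffected by new information.

\item Both values are attained almost surely with the query count \eqref{eq:queries}, assuming only bounded variance. For the ball, this improves the $O(R\ln K)$ motion guarantees of \cite{YCF,DL} to the optimal order and leading constant. The method combines decreasing damping with a stopping test on the dissipated energy.

\item We determine the effect of $c$ in \eqref{eq:speed}. For the box, the optimal rate is $K^{-\min\{c,2\}+o(1)}$ with exact gradients and $K^{-\min\{c,1/2\}+o(1)}$ with noise. Thus the numerator in the familiar averaging weight $2/(k+2)$ is a threshold for all methods. For the ball, $c$ affects only the constant in the rate. With exact gradients, that constant is $\exp(1/(8c^2)+O(1/c))$ for $c\le1$.
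\end{enumerate}
The box upper bound uses a known scheme \cite{JRGS}, and the new result there is the matching lower bound. One constant remains undetermined. For the ball under \eqref{eq:speed}, we show that the noise term has coefficient $\exp(\Theta(1/c^2))$ as $c\to0$, but our upper and lower exponents differ by a factor of four.

\paragraph{Notation and assumptions.}
The norm $\|\cdot\|$ is Euclidean. We write $|x|=\|x\|$ in the \emph{ball} setting and $|x|=\|x\|_\infty$ in the \emph{box} setting, with dual norm $|\cdot|_*$. Set $r=R/2$ and
\[
D_f(y,x)=f(y)-f(x)-\langle\nabla f(x),y-x\rangle .
\]
The letter $C$ denotes a universal constant that may change between occurrences. A problem is \emph{admissible} if it satisfies the following assumptions.

\begin{assumption}[Convexity and smoothness]\label{ass:smooth}
The function $f:\R^d\to\R$ is convex and differentiable, and has a minimizer $x^\star$ with $|x^\star|\le r$. For the ball, $D_f(y,x)\le\frac L2\|y-x\|^2$. For the box, $D_f(y,x)\le\frac12\sum_iL_i(y_i-x_i)^2$ for some $L_i>0$ with $\sum_iL_i\le L$.
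\end{assumption}

\begin{assumption}[Unbiasedness and bounded variance]\label{ass:noise}
For every $x$, we have $\E Z(x,\xi)=0$ and $\E Z_i(x,\xi)^2\le\sigma_i^2$, where $|(\sigma_1,\ldots,\sigma_d)|_*\le\sigma$.
\end{assumption}

Write $f^\star=f(x^\star)$. In both settings, $f(0)-f^\star\le Lr^2/2$. The diagonal setting of \cite{YCF} is covered by taking our $L$ and $\sigma$ to be $d$ and $\sqrt d$ times theirs.

A method knows $d,L,\sigma,R$ and its horizon $K$, but not the individual $L_i$ or $\sigma_i$. It starts at $x_1=0$. At $x_k$, it receives $f(x_k,\xi)$ and $\nabla f(x_k,\xi)$ for a fresh or previously used sample. It then chooses $x_{k+1}\in\R^d$ as a measurable function of its observations and a random seed. Its output is $x_K$, so a separate output point counts as a final query. Its \emph{total motion} is $\sum_{k<K}|x_{k+1}-x_k|$. All motion constraints must hold almost surely on every admissible problem. The definition of $S^\star(\eps)$ allows any finite $K$.

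\section{Minimal Motion on the Ball}\label{sec:ball}
Strong damping shortens an accelerated trajectory, but using it throughout costs extra queries. We use it in the early iterations, which cover most accuracy scales, and relax it near the horizon.

\subsection{Algorithm}
Fix $\kappa\ge1$, $\delta\in(0,1]$, and an integer
\begin{equation}\label{eq:J}
J\ge\max\{\sqrt{2\kappa},\ (\kappa\sigma/(Lr))^2\}.
\end{equation}
Set $\eta=\kappa/(LJ^2)$ and $T_0=\delta J^2/\kappa$. Then $L\eta\le1/2$ and $\eta^2\sigma^2\le r^2/J^3$. For $1\le j\le J$, define
\begin{equation}\label{eq:parameters}
\begin{gathered}
t_j=\max\Bigl\{1,\ \frac{\sqrt j}9,\ \frac j9\Bigl(\frac jJ\Bigr)^{\delta}\Bigr\},\qquad T_j=T_{j-1}+t_j,\\
\omega_j=\frac{t_j}{2T_j}+\frac{3t_j^3}{2T_j^2}+\frac4{T_j},\qquad
\gamma_j=(j/J)^{1/4}.
\end{gathered}
\end{equation}

\begin{algorithm}[H]
\caption{Damped acceleration with a motion test}\label{alg:ball}
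\begin{algorithmic}[1]
\STATE Initialize $x_1=x_0^+=y_0=0$ and $\cD_0=0$.
\FOR{$j=1,\ldots,J-1$}
\STATE Draw a fresh sample $\xi_j$ and set $g_j\gets\nabla f(x_j,\xi_j)$.
\STATE $x_j^+\gets x_j-\eta g_j$, \quad $y_j\gets y_{j-1}-\eta t_jg_j$.
\STATE $x_{j+1}\gets(1-1/t_{j+1})x_j^++y_j/t_{j+1}$.
\STATE $\cD_j\gets\cD_{j-1}+\|x_{j+1}-x_j\|^2/\omega_j$.
\STATE \textbf{If} $\cD_j>(1+\delta+\gamma_j)r^2$, return $x_j$ without moving.
\ENDFOR
\RETURN $x_J$.
\end{algorithmic}
\end{algorithm}

Let $x_\tau$ be the returned point. For the analysis, we continue the recursion up to $x_J$ even when the test is triggered.

\subsection{Energy dissipation and motion}
\begin{lemma}[Weight bounds]\label{lem:weights}
For $1\le j\le n\le J$,
\begin{equation}\label{eq:weights}
jt_j/3\le T_j\le2J^2,\qquad T_n\le3(n/j)^{2+\delta}T_j,\qquad\omega_j\le C/j.
\end{equation}
If $t_j>1$, then $t_j^2\le T_j/3$. If $j\ge2$, then $T_j\le2T_{j-1}$. Moreover, for $1\le i\le J$,
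\begin{equation}\label{eq:omega}
\sum_{j=i}^J\omega_j\le\Omega_i:=\frac12\min\{\ln\kappa,\ (2+\delta)\ln(J/i)\}+\frac C\delta .
\end{equation}
\end{lemma}
\begin{proof}
The sequence $t_j$ is nondecreasing, $t_j/j^{1+\delta}$ is nonincreasing, and $t_j\le j$. Hence
\[
jt_j/3\le t_j\sum_{i\le j}(i/j)^2\le T_j-T_0\le jt_j,
\]
which gives the first two bounds in \eqref{eq:weights}. If $t_j>1$, then $t_j\le j/9$, so $t_j^2\le T_j/3$. Whether or not $t_j>1$, it follows that $t_j\le T_{j-1}$ for $j\ge2$. Next,
\[
\omega_j\le\frac{t_j}{2T_j}+\frac{27t_j}{2j^2}+\frac{108}{j^{3/2}}\le\frac Cj .
\]
The last two terms in the middle expression sum over $j\le J$ to at most $C/\delta$. Finally, $\sum_{j=i}^Jt_j/T_j\le1+\ln(T_J/T_i)$ and $T_J/T_i\le\min\{2\kappa/\delta,\,3(J/i)^{2+\delta}\}$.
\end{proof}

Set $\beta_j=T_j-t_j^2\ge0$, $u_j=x_{j+1}-x_j^+$, and $Z_j=g_j-\nabla f(x_j)$. For $0\le j<J$, define
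\[
\cE_j=2\eta T_j\bigl(f(x_j^+)-f^\star\bigr)+\|y_j-x^\star\|^2+\beta_{j+1}\|u_j\|^2 .
\]
Since $L\eta T_0=\delta$, we have $\cE_0\le(1+\delta)r^2$. The next proof uses the two comparison points of \cite{CD}, with weights chosen to retain the leading constant.

\begin{lemma}[Energy dissipation]\label{lem:energy}
For $1\le j<J$, the vector $q_j=\beta_ju_{j-1}+t_j(y_{j-1}-x^\star)$ satisfies $\|q_j\|^2\le T_j\cE_{j-1}$ and, pathwise,
\begin{equation}\label{eq:energy}
\cE_j+\frac{\|x_{j+1}-x_j\|^2}{\omega_j}
\le\cE_{j-1}-2\eta\langle Z_j,q_j\rangle+4\eta^2T_j\|Z_j\|^2 .
\end{equation}
For $1\le j\le J$,
\begin{equation}\label{eq:query-gap}
f(x_j)-f^\star\le(r^2+2\cE_{j-1})/(\eta T_j).
\end{equation}
\end{lemma}
\begin{proof}
The bound on $q_j$ follows from Cauchy--Schwarz and $\beta_j+t_j^2=T_j$. For any $z$, smoothness and convexity give
\[
\begin{aligned}
&2\eta\bigl(f(x_j^+)-f(z)\bigr)+\|x_j^+-z\|^2-\|x_j-z\|^2\\
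&\qquad\le-2\eta\langle Z_j,x_j-z\rangle+2\eta^2\langle Z_j,g_j\rangle-(1-L\eta)\eta^2\|g_j\|^2\\
&\qquad\le-2\eta\langle Z_j,x_j-z\rangle+4\eta^2\|Z_j\|^2-\tfrac14\|\eta g_j\|^2 .
\end{aligned}
\]
Apply this with weight $\beta_j$ at $z=x_{j-1}^+$ and with weight $t_j^2$ at $z=(1-1/t_j)x_{j-1}^++x^\star/t_j$. At the second point, $t_j(x_j-z)=y_{j-1}-x^\star$ and $t_j(x_j^+-z)=y_j-x^\star$. Bound $f(z)$ by convexity and put $v_j=x_j^+-x_{j-1}^+$. Adding the two inequalities yields
\begin{equation}\label{eq:pre-energy}
\cE_j+\beta_j\|v_j\|^2-\beta_{j+1}\|u_j\|^2+\frac{T_j}4\|\eta g_j\|^2
\le\cE_{j-1}-2\eta\langle Z_j,q_j\rangle+4\eta^2T_j\|Z_j\|^2 .
\end{equation}

The updates give $u_j=(t_j-1)v_j/t_{j+1}$, so $u_j=0$ if $t_j=1$. If $t_j>1$, then $\|v_j\|^2\ge(1+2/t_j)\|u_j\|^2$. Also $\beta_{j+1}\le\beta_j+t_j$, because $t-t^2$ decreases for $t\ge1$. In both cases,
\[
\beta_j\|v_j\|^2-\beta_{j+1}\|u_j\|^2
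\ge\Bigl(\frac{2T_j}{t_j}-3t_j\Bigr)\|u_j\|^2
\ge\frac{\|u_j\|^2}{\omega_j-4/T_j}.
\]
For $t_j>1$, the last step uses $1/(1-s)\le1+2s$ at $s=3t_j^2/(2T_j)\le1/2$. Since $x_{j+1}-x_j=u_j-\eta g_j$, Cauchy--Schwarz turns \eqref{eq:pre-energy} into \eqref{eq:energy}.

Finally, smoothness and $\|\nabla f\|^2\le2L(f-f^\star)$ give
\[
f(x_j)-f^\star\le2\bigl(f(x_{j-1}^+)-f^\star\bigr)+L\|u_{j-1}\|^2 .
\]
For $j\ge2$, we have $T_j\le2T_{j-1}$, and either $u_{j-1}=0$ or $\beta_j\ge2T_j/3$. This proves \eqref{eq:query-gap} for such $j$. For $j=1$, use $L\eta T_1\le3/2$ and $f(0)-f^\star\le Lr^2/2$.
\end{proof}

\subsection{Convergence bounds and rates}
The stopping test enforces the motion bound on every path. To control the objective, we show that early stopping is rare enough to offset the larger gap at an early iterate.

\begin{theorem}[Objective and motion bounds]\label{thm:ball}
On every admissible problem in the ball setting, Algorithm~\ref{alg:ball} satisfies $\E[f(x_\tau)-f^\star]\le CLR^2/\kappa$. Pathwise, for $1\le i\le\tau$,
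\begin{equation}\label{eq:window}
\sum_{j=i}^{\tau-1}\|x_{j+1}-x_j\|\le r\sqrt{(1+\delta)\Omega_i}+Cr .
\end{equation}
\end{theorem}
\begin{proof}
Rescale so that $r=1$. Partition $\{1,\ldots,J-1\}$ into the blocks $I_l=\{j<J:2^{-l-1}J<j\le2^{-l}J\}$, $l\ge0$.

For the motion, write $\cD_j=\cD_j'+\cD_j''$ with $\cD_j'=\min\{\cD_j,1+\delta\}$. Both parts are nondecreasing, and $\cD_j''\le\gamma_j$ for $j<\tau$. Moreover,
\[
\|x_{j+1}-x_j\|\le\sqrt{\omega_j(\cD_j'-\cD_{j-1}')}+\sqrt{\omega_j(\cD_j''-\cD_{j-1}'')}.
\]
By Cauchy--Schwarz, the first terms sum to at most $\sqrt{(1+\delta)\Omega_i}$. Since $\sum_{j\in I_l}\omega_j\le C$, the second terms with $j\in I_l$ and $j<\tau$ sum to at most $C2^{-l/8}$. This proves \eqref{eq:window}.

For the objective, define
\[
M_n=\max_{j\le n}\Bigl|2\eta\sum_{i\le j}\langle Z_i,q_i\rangle\Bigr|,\qquad
Q_n=4\eta^2\sum_{i\le n}T_i\|Z_i\|^2,\qquad W_n=M_n+Q_n .
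\]
Summing \eqref{eq:energy} gives
\begin{equation}\label{eq:summed}
\cE_j+\cD_j\le1+\delta+W_n,\qquad 0\le j\le n<J.
\end{equation}
Each $q_i$ is determined before $\xi_i$ is drawn, and $\eta^2\sigma^2\sum_{i\le n}T_i\le nT_n/J^3\le2$. Taking expectations in \eqref{eq:energy} therefore gives $\E\cE_j\le10$. Doob's $L^2$ inequality and the bound on $q_i$ then give
\begin{equation}\label{eq:doob}
\E[M_n^2+Q_n]\le CnT_n/J^3 .
\end{equation}
Since $T_J\ge J^2/27$, \eqref{eq:query-gap} shows that the event $\tau=J$ contributes at most $C/(\eta J^2)=CL/\kappa$ to the expected gap.

Now suppose that $\tau\in I_l$, and let $n=\max I_l$. The stopping test and \eqref{eq:summed} imply $W_n>\gamma_\tau\ge\gamma_n/2$. At least one of $M_n,Q_n$ is at least $W_n/2$, so $M_n^2+Q_n\ge\gamma_nW_n/8$. Also $T_n\le24T_\tau$. Hence \eqref{eq:query-gap} and \eqref{eq:summed} give
\[
f(x_\tau)-f^\star\le\frac{C(1+W_n)}{\eta T_n}\le\frac{C(M_n^2+Q_n)}{\gamma_n^2\,\eta T_n}.
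\]
By \eqref{eq:doob}, this block contributes at most $C\sqrt{n/J}/(\eta J^2)\le C2^{-l/2}L/\kappa$. Summing over $l$ completes the proof.
\end{proof}

\begin{corollary}[Total motion on the ball]\label{cor:ball-total}
Expected gap $\eps$ is attainable with total motion at most $R\sqrt{\chi/8}+CR$ and a number of queries of order \eqref{eq:queries}.
\end{corollary}
\begin{proof}
Take $\kappa=Ce^\chi$, $\delta=\chi^{-1/2}$, and the smallest $J$ in \eqref{eq:J}. Then $(1+\delta)\Omega_1\le\chi/2+C\sqrt\chi$, whose square root is at most $\sqrt{\chi/2}+C$.
\end{proof}

\begin{corollary}[Acceleration under any harmonic speed limit]\label{cor:ball-speed}
For $0<c\le1$ and $K\ge1$, some $K$-query method obeys \eqref{eq:speed} in the ball setting and satisfies
\[
\E[f(x_K)-f^\star]\le e^{C/c}\Bigl(e^{1/(8c^2)}\frac{LR^2}{K^2}+e^{1/(32c^2)}\frac{\sigma R}{\sqrt K}\Bigr).
\]
\end{corollary}
\begin{proof}
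Run Algorithm~\ref{alg:ball} with $\delta=c/2$. Move between its successive queries along line segments, inserting queries whose replies are ignored. If $x_j$ is reached at step $k_j$, then \eqref{eq:speed} allows $x_{j+1}$ to be reached at step
\[
k_{j+1}=\bigl\lfloor k_j\exp(\|x_{j+1}-x_j\|/(cR))\bigr\rfloor+1,\qquad k_1=1 .
\]
Thus $k_\tau\le\sum_{i\le\tau}e^{S_i/(cR)}$, where $S_i$ is the left side of \eqref{eq:window}. Using $\sqrt{ab}\le a+b/4$,
\[
\frac{S_i}{cR}\le\frac{\sqrt{(1+2\delta)(\ln(J/i)+C/\delta)}+C}{2c}
\le(1-\delta)\ln\frac Ji+\frac1{16c^2}+\frac Cc .
\]
Since $\sum_{i\le J}(J/i)^{1-\delta}\le J/\delta$, we obtain $k_\tau\le\Xi J$ with $\Xi=\exp(1/(16c^2)+C/c)$. Choose $J=\lfloor K/\Xi\rfloor$ and the largest $\kappa$ allowed by \eqref{eq:J}, and remain at $x_\tau$ after reaching it. If this $\kappa$ is below $1$, remain at the origin instead. In either case, the expected gap is at most $C(\Xi^2LR^2/K^2+\sqrt\Xi\,\sigma R/\sqrt K)$.
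\end{proof}

\section{Minimal Motion on the Box}\label{sec:box}
For the box, it suffices to make each query an average of points in the box. We use the optimistic averaging scheme of Joulani, Raj, Gy\"orgy, and Szepesv\'ari \cite{JRGS}, which builds on \cite{Cut}, with diagonal AdaGrad scaling \cite{DHS}. We include its short analysis for the weights needed here.

\subsection{Algorithm}
Fix $1=A_1\le\cdots\le A_K$ and put $w_k=A_k-A_{k-1}$. Let $g_k=\nabla f(x_k,\xi_k)$, with a fresh sample at each query. Initialize $x_1=0$, $\Theta_1=0$, and $P_1=0$. For $k\ge2$, set
\begin{subequations}\label{eq:box}
\begin{align}
y_k&\in\operatorname*{argmin}_{\|y\|_\infty\le r}\ \langle\Theta_{k-1}+w_kg_{k-1},y\rangle+\tfrac12\langle P_{k-1}y,y\rangle,\\
x_k&=(A_{k-1}x_{k-1}+w_ky_k)/A_k,\\
\Theta_k&=\Theta_{k-1}+w_kg_k,\\
P_k&=\bigl(P_{k-1}^2+r^{-2}w_k^2\diag(g_k-g_{k-1})^2\bigr)^{1/2}.
\end{align}
\end{subequations}
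Ties are broken by least Euclidean norm. Every query lies in the box, so
\begin{equation}\label{eq:box-motion}
\|x_k-x_{k-1}\|_\infty\le Rw_k/A_k\le R\ln(A_k/A_{k-1}).
\end{equation}

\subsection{Convergence analysis}
\begin{theorem}[Weighted objective bound]\label{thm:box}
If $w_k^2\le64A_{k-1}$ for $2\le k\le K$, then on every admissible problem in the box setting,
\[
\E[f(x_K)-f^\star]\le\frac C{A_K}\Bigl(LR^2+\sigma R\sqrt{\textstyle\sum_{k=2}^Kw_k^2}\Bigr).
\]
\end{theorem}
\begin{proof}
First fix a coordinate and suppress its index. Let $p_k$ be the diagonal entry of $P_k$, and set $e_k=w_k(g_k-g_{k-1})$ and $V_k=\min_{|y|\le r}(\Theta_ky+p_ky^2/2)$. For $|y|\le r$, optimality of $y_k$ and $p_k\ge p_{k-1}$ give
\[
\Theta_ky+\frac{p_k}2y^2\ge V_{k-1}+w_kg_ky_k+e_k(y-y_k)+\frac{p_{k-1}}2(y-y_k)^2 .
\]
The last two terms vanish if $p_k=0$. Otherwise, since $e_k^2=r^2(p_k^2-p_{k-1}^2)$, their sum is at least
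\[
-e_k^2/(2p_k)-2r^2(p_k-p_{k-1})\ge-3r^2(p_k-p_{k-1}).
\]
Minimize over $y$, sum over $k$, and use $V_K\le\Theta_Kx^\star+r^2p_K/2$. Adding the coordinates yields
\begin{equation}\label{eq:regret}
\sum_{k=2}^Kw_k\langle g_k,y_k-x^\star\rangle\le\tfrac72r^2\Tr P_K .
\end{equation}

Write $\Delta_k=f(x_k)-f^\star$. Convexity and $A_{k-1}(x_k-x_{k-1})=w_k(y_k-x_k)$ give
\begin{equation}\label{eq:averaging}
A_k\Delta_k-A_{k-1}\Delta_{k-1}\le w_k\langle\nabla f(x_k),y_k-x^\star\rangle-A_{k-1}D_f(x_{k-1},x_k).
\end{equation}
Let $X_i=\sum_kw_k^2(\partial_if(x_k)-\partial_if(x_{k-1}))^2$. Assumption~\ref{ass:smooth} implies the standard bound $D_f(y,x)\ge\sum_i(\partial_if(y)-\partial_if(x))^2/(2L_i)$. Together with the triangle inequality and Assumption~\ref{ass:noise}, this gives
\[
\sum_kA_{k-1}D_f(x_{k-1},x_k)\ge\sum_i\frac{X_i}{128L_i},\qquad
r\,\E(P_K)_{ii}\le\E\sqrt{X_i}+2\sigma_i\sqrt{\textstyle\sum_kw_k^2}.
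\]
Sum \eqref{eq:averaging} and take expectations. Since $y_k$ is chosen before $\xi_k$, we may replace $\nabla f(x_k)$ by $g_k$ in the inner product and apply \eqref{eq:regret}. The bounds $\frac72r\sqrt{X_i}-X_i/(128L_i)\le Cr^2L_i$ and $\Delta_1\le Lr^2/2$ finish the proof.
\end{proof}

\begin{corollary}[Total motion and speed limits on the box]\label{cor:box}
Expected gap $\eps$ is attainable with total motion at most $R\chi+CR$ and a number of queries of order \eqref{eq:queries}. For $0<c\le2$, the weights $A_k=k^c$ give \eqref{eq:speed} and
\begin{equation}\label{eq:box-rate}
\E[f(x_K)-f^\star]\le CK^{-c}\Bigl(LR^2+\sigma R\sqrt{\textstyle\sum_{k\le K}k^{2c-2}}\Bigr).
\end{equation}
\end{corollary}
\begin{proof}
For the first claim, take $\kappa=Ce^\chi$ and $K-1=\lceil\max\{\sqrt\kappa,(\kappa\sigma/(LR))^2\}\rceil$. Let $\sqrt{A_k}$ increase linearly from $1$ to $\sqrt\kappa$. Then $w_k^2\le16A_{k-1}$ and $w_k\le2\kappa/(K-1)$. Theorem~\ref{thm:box} bounds the gap by $CLR^2/\kappa$, and \eqref{eq:box-motion} bounds the motion by $R\ln\kappa$.

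For $A_k=k^c$, we have $w_k/A_k\le c/(k-1)$, which gives \eqref{eq:speed}. It also gives $w_k\le4k^{c-1}$, so $w_k^2\le16k^c\le64A_{k-1}$ and Theorem~\ref{thm:box} applies.
\end{proof}

\section{Lower Bounds for All Methods}\label{sec:lower}
We now restrict the motion only from step $k_0$ onward, to at most $S$. Define
\begin{equation}\label{eq:H}
H=8S^2/R^2\quad\text{for the ball},\qquad H=S/R\quad\text{for the box}.
\end{equation}
We show that this motion can improve on the optimal error after $k_0$ queries by at most a factor $e^H$, up to a polynomial in $H$. In the construction, rescale so that $r=1$.

\subsection{Hard objectives}
Set $\Lambda=\lceil H\rceil+20$, $h=1/\Lambda$, and $\alpha=e^{-h}$. The remaining parameters are
\[
\begin{array}{l|cccc}
&m&b&\theta&\Gamma\\\hline
\text{ball}&1&\sqrt{2/(\Lambda+4)}&b/2&6\sqrt{k_0}\\
\text{box}&\lceil\Lambda\ln\Lambda\rceil&1-2h&2-9h&6
\end{array}
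\]
and
\[
N=m+\Lambda^2,\qquad\zeta=bh^2/4,\qquad\zeta_0=\min\{\zeta,\ b/(2k_0\Gamma)\}.
\]
The number $\theta$ will be the motion needed to reduce the gap by a factor $e$. In both settings,
\begin{equation}\label{eq:budget}
S/\theta\le\Lambda-8 .
\end{equation}
For the ball, this follows from $S/\theta=S\sqrt{2(\Lambda+4)}\le S^2+\Lambda/2+2$ and $2S^2=H\le\Lambda-20$. For the box, $S=2H\le2\Lambda-40\le\theta(\Lambda-8)$.

We define random directions $\phi_j$ with $|\phi_j|_*=1$ for $-k_0<j\le N$. Let $B$ be an integer chosen later. A \emph{sign vector} has independent uniform signs on its own block of $B$ coordinates, vanishes elsewhere, and is scaled to have dual norm one. For $j\le0$, let the $\phi_j$ be independent sign vectors. The directions with $j\ge1$ are independent of these and use separate coordinates.

\emph{Ball.} Take independent sign vectors $e_1,\ldots,e_N$ and set
\[
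\phi_1=e_1,\qquad\phi_j=\alpha\phi_{j-1}+\sqrt{1-\alpha^2}\,e_j .
\]
The descent direction thus turns gradually into new dimensions.

\emph{Box.} Let $M=\lceil N/m\rceil$. Index coordinates by $(l,i,a)$, where $1\le l\le m$, $1\le i\le B$, and $a$ is a word of length $M$ over $\Lambda$ letters. For each $(l,i)$, independently draw a uniform sign $s_{li}$ and a uniform word $a_{li}$. For $j=gm+l$ with $0\le g<M$, set
\[
\phi_j(l,i,a)=\frac{(-1)^gs_{li}}{B\Lambda^{M-g}}\quad\text{if $a$ and $a_{li}$ share their first $g$ letters},
\]
and let all other entries vanish. Thus $\phi_{j+m}$ reverses $\phi_j$ on a small hidden part of its support. A method that follows $\phi_j$ carries those coordinates to the wrong side of the box, and must later move them across its full width.

Let $\G_n$ be the sigma-field generated by $\{\phi_j:j\le n\}$. Then $\E[\phi_j\mid\G_n]=0$ for $n\le0$ and $j>n$. For $m\le n<j\le N$,
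\begin{equation}\label{eq:prediction}
\E[\phi_j\mid\G_n]=\alpha^{j-n}\phi_n\quad\text{(ball)},\qquad
\E[\phi_{n+1}\mid\G_n]=-\phi_{n+1-m}\quad\text{(box)}.
\end{equation}
For $j>n$ and a $\G_n$-measurable point with $|x|\le\bar R$, Hoeffding's inequality gives
\begin{equation}\label{eq:hoeffding}
\Pr\bigl(|\langle\phi_j-\E[\phi_j\mid\G_n],x\rangle|>s\ \big|\ \G_n\bigr)\le2e^{-Bs^2/(2\bar R^2)} .
\end{equation}
Indeed, for the ball the deviation is a sum of independent signs whose squared coefficients total at most $\bar R^2/B$. For the box, $\langle\phi_j,x\rangle$ is conditionally an average of $B$ independent variables in $[-\bar R,\bar R]$.

Define affine pieces and smoothing weights by
\[
\begin{aligned}
\ell_j(x)&=b(4-2j/k_0)-\Gamma\langle\phi_j,x\rangle,&\nu_j&=b/k_0,&&-k_0<j\le0,\\
\ell_j(x)&=\alpha^j\bigl(b-\langle\phi_j,x\rangle\bigr),&\nu_j&=\zeta\alpha^j,&&1\le j\le N .
\end{aligned}
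\]
We call the pieces with $j\le0$ the \emph{gate}. They form a chain of the classical type \cite{NY,GN}, randomized as in \cite{WS}, and hide the other pieces during the first $k_0$ queries. We smooth the maximum as in \cite{Nes}:
\begin{equation}\label{eq:F}
F_n(x)=\max\Bigl\{\sum_{j\le n}\Bigl(\lambda_j\ell_j(x)-\frac{\nu_j}2\lambda_j^2\Bigr):\lambda\ge0,\ \sum_{j\le n}\lambda_j\le1\Bigr\},\qquad-k_0\le n\le N .
\end{equation}
Write $F=F_N$ and $\underline F=\max_j(\ell_j-\nu_j)$. An index $j$ is \emph{active} at $x$ if $\lambda_j>0$ in the unique maximizer for $F(x)$.

\begin{lemma}[Smoothness and locality]\label{lem:smooth}
Each $F_n$ has minimum zero and satisfies Assumption~\ref{ass:smooth} with constant $(36k_0^2+4\Lambda^3)/b$. If the gate is omitted, the constant is $4\Lambda^3/b$. In either case, $F\ge\underline F$, and every index $j$ active at $x$ satisfies $\ell_j(x)>\underline F(x)$. If no index above $n$ is active at $x$, then $F_n$ and $F$ have the same value and gradient at $x$.
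\end{lemma}
\begin{proof}
Since $F_n\ge0$, any point at which all pieces are nonpositive is a minimizer. For the ball, take
\[
x^\star=be_1+b\sqrt{\frac{1-\alpha}{1+\alpha}}\sum_{j=2}^Ne_j+\frac b{\sqrt{k_0}}\sum_{j\le0}\phi_j .
\]
Then $\langle\phi_j,x^\star\rangle=b$ for $j\ge1$. Since $(1-\alpha)/(1+\alpha)\le h/2$, we have $\|x^\star\|^2\le b^2(2+\Lambda/2)=1$.

For the box, set $x^\star(l,i,a)=(-1)^gs_{li}$, where $g$ is the length of the longest common prefix of $a$ and $a_{li}$. On the support of a gate direction $\phi_j$, set $x^\star=b\operatorname{sign}(\phi_j)$. For $j\ge1$, the signs of $x^\star$ and $\phi_j$ agree on at least a fraction $1-h$ of the support of $\phi_j$, so $\langle\phi_j,x^\star\rangle\ge b$. In both settings, $\Gamma\langle\phi_j,x^\star\rangle=6b$ for $j\le0$. Hence all pieces are nonpositive at $x^\star$.

As a maximum of affine functions, $F_n$ is convex. If $\lambda$ is its maximizer at $x$, strong concavity in $\lambda$ gives
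\[
F_n(x+v)\le F_n(x)+\sum_j\lambda_j\langle\nabla\ell_j,v\rangle+\sum_j\frac{\langle\nabla\ell_j,v\rangle^2}{2\nu_j}.
\]
Thus $\nabla F_n(x)=\sum_j\lambda_j\nabla\ell_j$. For the ball, the gate directions are orthonormal and contribute $36k_0^2/b$ to the smoothness constant. The other pieces contribute at most $\sum_{j\ge1}\alpha^j/\zeta\le4\Lambda^3/b$. For the box, $\langle\phi_j,v\rangle^2\le\sum_i|(\phi_j)_i|v_i^2$ gives the same two contributions to $\sum_iL_i$.

Taking $\lambda$ to be a coordinate vector shows that $F\ge\underline F$. If $j$ is active, moving weight from $j$ to $i$ cannot increase the objective in \eqref{eq:F}. Therefore $\ell_j>\ell_j-\nu_j\lambda_j\ge\ell_i-\nu_i\lambda_i\ge\ell_i-\nu_i$ for every $i$. Finally, a maximizer for $F$ supported on indices at most $n$ is also the maximizer for $F_n$.
\end{proof}

\subsection{A potential for motion}
Call $x$ \emph{$n$-blind} if $|\langle\phi_j-\E[\phi_j\mid\G_n],x\rangle|\le\zeta_0$ for all $j>n$. For $m\le n\le N$, define
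\[
\Psi_n(x)=\alpha^n\psi(\langle\phi_n,x\rangle),\qquad
\psi(p)=\begin{cases}
b-p,&b-p\ge\theta,\\
b^2/(4p),&b-p<\theta\quad\text{(ball)},\\
\theta,&b-p<\theta\quad\text{(box)}.
\end{cases}
\]
The potential follows the piece $\ell_n$ until a later piece is predicted to take over. The next lemma shows that it is nearly a lower bound on the objective.

\begin{lemma}[Potential bounds]\label{lem:potential}
For $m\le n\le N$ and all $x,x'$,
\begin{equation}\label{eq:log-lipschitz}
\Psi_n(x)\ge\ell_n(x),\qquad\Psi_n(x')\ge e^{-|x'-x|/\theta}\Psi_n(x).
\end{equation}
If $x$ is $n$-blind and $\Psi_n(x)>\theta\alpha^N$, then
\begin{equation}\label{eq:floor}
\underline F(x)\ge(1-2h^2)\Psi_n(x).
\end{equation}
\end{lemma}
\begin{proof}
The function $\psi$ is positive and continuous, satisfies $\psi(p)\ge b-p$, and has $|(\ln\psi)'|\le1/\theta$ on each branch. Since $|\phi_n|_*=1$, this proves \eqref{eq:log-lipschitz}.

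Let $p=\langle\phi_n,x\rangle$. If $b-p\ge\theta$, then $\underline F(x)\ge\ell_n(x)-\nu_n\ge(1-\zeta/\theta)\Psi_n(x)$, and $\zeta/\theta\le h^2$. Suppose from now on that $b-p<\theta$.

For the ball, put $z_*=b/(2p)<1$, so that $\psi(p)=\theta z_*$. The hypothesis gives $z_*>\alpha^{N-n}$. Hence some $j\in(n,N]$ has $z:=\alpha^{j-n}\in[\alpha z_*,z_*]$. By \eqref{eq:prediction}, blindness, and $b-zp\ge b/2$,
\[
\ell_j(x)-\nu_j\ge\alpha^nz(b-zp-2\zeta)\ge(1-h^2)\alpha^nz(b-zp).
\]
Since $z(b-zp)=\psi(p)\bigl(1-(1-z/z_*)^2\bigr)\ge(1-h^2)\psi(p)$, we obtain \eqref{eq:floor}.

For the box, $\Psi_n(x)=\theta\alpha^n$, so $n<N$. Put $p'=\langle\phi_{n+1-m},x\rangle$. By \eqref{eq:prediction} and blindness, the pieces $n+1$ and $n+1-m$ give
\[
\underline F(x)\ge\alpha^{n+1}(b+p'-2\zeta),\qquad
\alpha^m\underline F(x)\ge\alpha^{n+1}(b-p'-\zeta).
\]
Adding eliminates $p'$. Since $\alpha^m\le h$,
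\[
\underline F(x)\ge\frac{\alpha^{n+1}(2b-3\zeta)}{1+h}\ge\alpha^n(1-2h)(2-5h)\ge\theta\alpha^n.\qedhere
\]
\end{proof}

\subsection{Minimax bounds}
\begin{theorem}[Error under a motion budget]\label{thm:lower}
In either setting, fix $L,R>0$, $\sigma,S\ge0$, $k_0\ge1$, and $\bar R\ge R$, and define $H$ by \eqref{eq:H}. There is a dimension $d$ such that the following holds for every $K\ge k_0$. Suppose that a $K$-query method satisfies
\[
\max_k|x_k|\le\bar R,\qquad\sum_{k=k_0}^{K-1}|x_{k+1}-x_k|\le S
\]
almost surely on every admissible problem in $\R^d$. Then on some such problem,
\begin{equation}\label{eq:lower}
\E[f(x_K)-f^\star]\ge\frac{e^{-H}}{C(1+H)^4}
\max\Bigl\{\frac{LR^2}{k_0^2},\ \min\Bigl\{LR^2,\frac{\sigma R}{\sqrt{k_0}}\Bigr\}\Bigr\}.
\end{equation}
The first term is obtained with exact gradients. The second is obtained with noise satisfying \eqref{eq:mss} for $L_\delta=\sigma/R$.
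\end{theorem}
\begin{proof}
We treat the two terms in parallel, with $r=1$.

\emph{Step 1: admissible problems.}
For the first term, use exact replies for $f=GF$, where $G=Lb/(36k_0^2+4\Lambda^3)$. For the second, omit the gate, let $\xi$ be Bernoulli with mean $\pi=1/(4k_0)$, and set
\[
f(x,\xi)=\frac\xi\pi\,GF(x),\qquad G=\frac b{4\Lambda^3}\min\{L,\ \sigma\sqrt\pi/2\}.
\]
Lemma~\ref{lem:smooth} gives Assumption~\ref{ass:smooth} in both cases. In the second case, it also gives \eqref{eq:mss} with $L_\delta=\sigma/2$. Assumption~\ref{ass:noise} holds with $\sigma_i=G\pi^{-1/2}\sum_j\alpha^j|(\phi_j)_i|$, since this vector has dual norm at most $G\Lambda/\sqrt\pi\le\sigma$. The problems remain admissible when $F$ is replaced by any $F_n$.

\emph{Step 2: concentration.}
Let $x_k^{(n)}$ be the queries made with $F_n$ in place of $F$, using the same seed and sample sequence. Given the seed and samples, these queries are $\G_n$-measurable. Select the first $k_0$ of them, and then each query farther than $\zeta_0/4$ from the last selected one. The motion budget allows at most $k_0+4S/\zeta_0$ selected points. Apply \eqref{eq:hoeffding} to them with $s=\zeta_0/2$. Since $|\phi_j-\E[\phi_j\mid\G_n]|_*\le2$, every $x_k^{(n)}$ is $n$-blind, for every $n$, except with probability at most
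\[
2(k_0+4S/\zeta_0)(N+k_0)^2e^{-B\zeta_0^2/(8\bar R^2)} .
\]
Choose $B$ to make this at most $1/4$. This choice is polynomial in $\Lambda,k_0,\bar R$ and independent of $K$. From now on, work on the event that all these blindness conditions hold.

\emph{Step 3: the first $k_0$ queries.}
With exact replies, we claim that no index above $k-k_0$ is active at $x_k$ for $k\le k_0$. Assume this for the earlier queries and put $n=k-1-k_0$. By Lemma~\ref{lem:smooth}, $x_k=x_k^{(n)}$, so $x_k$ is $n$-blind. Therefore
\[
\underline F(x_k)\ge\ell_{n+1}(x_k)-\nu_{n+1}\ge b\Bigl(4-\frac{2(n+1)}{k_0}\Bigr)-\frac{3b}{2k_0}.
\]
Blindness bounds every later gate piece by this same quantity. The quantity is at least $5b/2$, while $\ell_j(x_k)\le b+\zeta\le2b$ for $j\ge1$. Thus no index above $n+1$ is active, which proves the claim.

In the noisy case, the first $k_0$ samples all vanish with probability at least $3/4$. We restrict to this event as well, so that the first $k_0$ replies are zero. In either case, we are on an event of probability at least $1/2$ on which the first $k_0$ replies are the same for all $F_n$ with $n\ge0$. In particular, $x_{k_0}$ is $0$-blind. Consequently,
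\[
\Psi_m(x_{k_0})\ge\theta\alpha^m,
\]
because $b-\zeta\ge\theta$ for the ball and $\psi\ge\theta$ for the box.

\emph{Step 4: the remaining queries.}
Set $n_{k_0}=m$, and let $n_{k+1}$ be the maximum of $n_k$ and the indices active at $x_k$. By Step~3 and locality, $x_k=x_k^{(n_k)}$, so $x_k$ is $n_k$-blind. We prove by induction that
\begin{equation}\label{eq:induction}
\Psi_{n_k}(x_k)\ge\theta\alpha^m(1-2h^2)^{n_k-m}
\exp\Bigl(-\frac1\theta\sum_{i=k_0}^{k-1}|x_{i+1}-x_i|\Bigr).
\end{equation}
Step~3 gives the case $k=k_0$. By \eqref{eq:budget} and $(1-2h^2)^{\Lambda^2}\ge e^{-3}$, the right side is at least $\theta\alpha^me^{5-\Lambda}=e^5\theta\alpha^N$. Hence \eqref{eq:floor} applies whenever \eqref{eq:induction} holds. If $n_{k+1}>n_k$, the new index is active at $x_k$, and
\[
\Psi_{n_{k+1}}(x_k)\ge\ell_{n_{k+1}}(x_k)>\underline F(x_k)\ge(1-2h^2)\Psi_{n_k}(x_k).
\]
Whether or not the index changes, \eqref{eq:log-lipschitz} then gives \eqref{eq:induction} at $k+1$.

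At $k=K$, we obtain $F(x_K)\ge\theta\alpha^N$. Averaging over the finitely many choices of directions yields a fixed problem with expected gap at least $\frac12G\theta\alpha^me^{-\Lambda}$. In both settings, $b\theta\alpha^m\ge1/(C\Lambda)$. Substituting the two values of $G$ proves \eqref{eq:lower}.
\end{proof}

Taking $k_0=K$ and $S=0$ recovers the order \eqref{eq:queries} for methods with bounded queries and $\eps\le LR^2/C$. Other choices give the sharp motion bounds.

\begin{corollary}[Minimal total motion]\label{cor:total}
The formulas \eqref{eq:main} hold for every $\sigma\ge0$.
\end{corollary}
\begin{proof}
Corollaries~\ref{cor:ball-total} and~\ref{cor:box} give the upper bounds. For the lower bounds, apply Theorem~\ref{thm:lower} with $k_0=1$ and $\bar R=R+S$. Expected gap $\eps$ requires $H+4\ln(1+H)\ge\chi-C$, and hence $H\ge\chi-4\ln(1+\chi)-C$. Solve \eqref{eq:H} for $S$.
\end{proof}

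\begin{corollary}[Sharp speed limits]\label{cor:speed}
Fix $L,R,\sigma$. Let $\mathsf E_K(c)$ be the supremum over dimensions of the minimax expected gap of $K$-query methods obeying \eqref{eq:speed}.
\begin{enumerate}
\item For the box, as $K\to\infty$,
\[
\mathsf E_K(c)=\begin{cases}
K^{-\min\{c,2\}+o(1)},&\sigma=0,\\
K^{-\min\{c,1/2\}+o(1)},&\sigma>0 .
\end{cases}
\]
When $\sigma=0$, we have $\mathsf E_K(c)=O(1/K^2)$ if and only if $c\ge2$.
\item For the ball with $\sigma=0$, $0<c\le1$, and $K\ge e^{1/(8c^2)}$,
\[
\frac{c^8}C\,e^{1/(8c^2)}\le\frac{K^2\,\mathsf E_K(c)}{LR^2}\le e^{1/(8c^2)+C/c}.
\]
\item For the ball with $\sigma>0$, $0<c\le1$, and all sufficiently large $K$,
\[
\frac{c^8}C\,e^{1/(128c^2)}\le\frac{\sqrt K\,\mathsf E_K(c)}{\sigma R}\le e^{1/(32c^2)+C/c}.
\]
\end{enumerate}
\end{corollary}
\begin{proof}
The upper bounds follow from Corollary~\ref{cor:ball-speed} and from \eqref{eq:box-rate} with $\min\{c,2\}$ in place of $c$. The speed limit bounds the total motion, and hence the norm of every query, by $cR(1+\ln K)$. For the box, apply Theorem~\ref{thm:lower} once with $k_0=1$ and $H=c(1+\ln K)$, and once with $k_0=K$ and $H=0$.

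For the ball, let $0\le u\le\ln K$ and $k_0=\lceil Ke^{-u}\rceil\le2Ke^{-u}$. The motion from step $k_0$ onward is at most $cR(1+u)$, so we may take $H=8c^2(1+u)^2$. The choice $u=1/(8c^2)$ gives $2u-H\ge1/(8c^2)-10$. The choice $u=1/(32c^2)$ gives $u/2-H\ge1/(128c^2)-10$. In both cases $1+H\le C/c^2$, and the two terms of \eqref{eq:lower} give the claims.
\end{proof}

\begin{remark}[Dimension factors do not remove the threshold]
The diagonal guarantee in \cite{YCF} uses Euclidean smoothness and depends polynomially on $d$. The threshold $c=2$ applies to such guarantees as well. The box construction remains valid with $m=\lceil\Lambda^{3/2}\rceil$, since Lemma~\ref{lem:potential} needs only $\alpha^m\le h$. This loses at most a factor $Ce^{\sqrt\Lambda}$ in \eqref{eq:lower} and gives $M\le\sqrt\Lambda+2$. For $k_0=1$ and $H=c(1+\ln K)$, the dimension is then $d=(1+m\Lambda^M)B=K^{o(1)}$, and the gap is at least $LR^2K^{-c-o(1)}$. These objectives are also $L$-smooth in the Euclidean norm. Hence no method obeying \eqref{eq:speed} coordinatewise with $c<2$ has an exact-gradient bound $\operatorname{poly}(d)LR^2/K^2$. The argument uses only total motion, so repeated evaluations at the same points do not affect it.
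\end{remark}

\section{Conclusion}
We determined the least query motion needed for smooth convex optimization, with its leading constant, in the two geometries of {\it VR-Adam-SHANG}. Neither gradient noise nor the requirement of an optimal order of queries changes the leading term. For the box, the coordinatewise speed limit of that method is optimal up to a constant factor, and the best constant compatible with acceleration is $2$. For the ball, total motion of order $R\sqrt{\ln(LR^2/\eps)}$ suffices, and acceleration survives every harmonic speed limit.

Remaining questions include the exact exponent in the third part of Corollary~\ref{cor:speed}, the minimal motion in a prescribed dimension, and whether the sharp Euclidean bound can be attained under noise without knowing the horizon.

\end{document}
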